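\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\efr}[1]{\fbox{$#1$}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\scoped}{\vdash_{\mathrm{sc}}}

\begin{document}

\title{A Short Soundness Proof for Circular Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Circular induction, due to Lucanu, Ro\c{s}u, Goriac and Caltais, proves an equation by splitting its variables into constructor cases while assuming frozen copies of it. The circular induction principle and the soundness of its two proof systems are stated for entailment relations satisfying two freezing axioms, and were justified by dualizing the theory of circular coinduction. We prove all three results directly, under the same axioms (one of them weakened) and the necessary convention that only goals with an inductive variable are assumed or split. The proof counts the constructors in a ground instance: splitting a variable lowers the count by one, and entailment preserves validity up to any given count. Contexts and special hypotheses are not needed. We also show that unrestricted equational deduction violates the first axiom and makes the method unsound. Soundness is restored if a hypothesis is used only for goals that contain all of its frozen variables.
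\end{abstract}

\section{Introduction}
\label{sec:intro}

Circular induction~\cite{ci} is a technique for proving equations over data built from constructors. A small example shows both the technique and our argument for it. Define addition on the natural numbers by
\[
x+0=x, \qquad x+s(z)=s(x+z),
\]
and take the goal $0+n=n$. Splitting $n$ yields two \emph{derivatives},
\[
0+0=0 \qquad\text{and}\qquad 0+s(n_1)=s(n_1).
\]
The first follows from the definition. The second follows from $0+n_1=n_1$, a renamed copy of the goal in which $n_1$ is \emph{frozen}, that is, treated as a constant.

To see why this circle is harmless, count constructors. The instance $n\mapsto s(s(0))$ of the goal uses three. The same equation is the instance $n_1\mapsto s(0)$ of a derivative, which uses two. It follows from an instance of the renamed goal that also uses two. Each trip around the circle therefore lowers the count.

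In this paper we show that this count suffices in general: for goals with many variables, for mutually recursive sorts, for hypotheses shared between branches, and for any entailment relation satisfying the freezing axioms of~\cite{ci}. We obtain the circular induction principle~\cite[Theorem~1]{ci} and the soundness of the basic and extended proof systems~\cite[Theorems~3 and~4]{ci}. Throughout, only goals with an inductive variable are assumed or split; Remark~\ref{rem:open} explains why nothing is lost by this convention. The proof uses no external result. Figure~\ref{fig:compare} compares it with the original one, which is the only other proof we know.

\begin{figure}
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Proof in \cite{ci} & Proof given here\\
\hline
measure & an order on non-ground substitutions, & number of constructors\\
 & and the depth of ground ones & \\
\hline
principle & dual of \cite[Theorem~2]{cc} & Lemmas~\ref{lem:split} and~\ref{lem:entail}\\
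\hline
renamed hypotheses & special-hypothesis closure, & renaming keeps the count\\
 & analogue of \cite[Theorem~3]{special} & \\
\hline
proof systems & dual of \cite[Theorem~5]{special}, & Lemma~\ref{lem:rename} and the principle,\\
 & with a separate check for each system & for both systems at once\\
\hline
\end{tabular}
\caption{\label{fig:compare}Ingredients of the two proofs}
\end{figure}

Two other assertions of~\cite{ci} need correction. The principle for special hypotheses~\cite[Theorem~2]{ci} fails when experiments are measured by depth, as they are there; its analogue for our count holds (Section~\ref{sec:special}). Also, unrestricted equational deduction does not satisfy the freezing axioms. We give a restriction of it to which our proof applies (Section~\ref{sec:eq}).

Section~\ref{sec:prelim} fixes the notation and the axioms. Sections~\ref{sec:bounded} and~\ref{sec:ci} contain the proof, and Section~\ref{sec:eq} treats equational deduction. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

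\section{Preliminaries}
\label{sec:prelim}

\subsection{Goals, Derivatives, and Experiments}

Fix a many-sorted specification $\B=(S,\Sigma,E)$ with a subsignature of constructors. A \textbf{goal} $e$ is a conditional equation $(\forall Y)(\forall Z)\,t=t'$ \texttt{if} \textit{cond} with a designated finite set $Y=Y(e)$ of \emph{inductive variables}. The variables in $Z$ are kept apart from these and play no role. The goal is \textbf{open} if $Y(e)\neq\emptyset$ and \textbf{closed} otherwise. A \textbf{renaming} of $e$ is obtained by replacing its inductive variables injectively with variables of the same sorts. In particular, $e$ is a renaming of itself.

Let $y\in Y(e)$ and let $c$ be a constructor of the sort of $y$, with $n\geq0$ arguments. The \textbf{derivative} $\delta_{c,y}[e]$ is $e$ with $c(y_1,\ldots,y_n)$ substituted for $y$. Here $y_1,\ldots,y_n$ are distinct fresh variables, and they replace $y$ among the inductive variables. We put
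\[
\Delta_y[e]=\{\delta_{c,y}[e]\mid c\text{ is a constructor of the sort of }y\},
\qquad
\Delta[e]=\bigcup_{y\in Y(e)}\Delta_y[e].
\]
These sets depend on the names given to the fresh variables. Unless we say otherwise, our statements hold for every choice of names.

An \textbf{experiment} for $e$ is a substitution $\theta$ of ground constructor terms for $Y(e)$. It turns $e$ into a closed goal $\theta[e]$. Operations and predicates on goals extend to sets of goals elementwise.

\subsection{Entailment with Freezing}

The \textbf{frozen form} $\efr{e}$ of a goal regards the variables $Y(e)$ as constants, and retains $Y(e)$ as its set of frozen variables. Given an entailment relation on equations, we abbreviate $\B\cup\efr{H}\vdash\efr{g}$ to $H\vdash g$. A closed goal $g$ is \textbf{provable} if $\emptyset\vdash g$. We write $\B\Vdash e$, and say that $\B$ \textbf{inductively satisfies} $e$, if $\theta[e]$ is provable for all experiments $\theta$ for $e$.

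\begin{definition}
\label{def:axioms}
The relation $\vdash$ is \textbf{admissible} if the following hold.
\begin{description}
\item[\rm(A0)] $H\vdash H$; if $H\supseteq K$ and $K\vdash g$, then $H\vdash g$; if $H\vdash K$ and $K\vdash g$, then $H\vdash g$.
\item[\rm(A1)] If $H\vdash g$, where $H$ consists of open goals and $g$ is closed, then $g$ is provable.
\item[\rm(A2)] If $H\vdash g$, then $H\cup\Delta[H]\vdash\Delta[g]$ for some choice of the fresh variables.
\end{description}
\end{definition}

Every entailment system with freezing in the sense of~\cite[Definitions~1 and~9]{ci} is admissible. Indeed, (A0) follows from reflexivity, monotonicity and transitivity, and (A1) is part of the first freezing axiom. The second freezing axiom states that $H\vdash G$ implies $\delta_c[H]\vdash\delta_c[G]$, where $\delta_c[H]$ collects all the derivatives $\delta_{c,y}[h]$ with $h\in H$. Taking the union over $c$ and using monotonicity gives (A2). We do not use the $\Delta$-congruence axiom of~\cite{ci}.

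\begin{remark}
\label{rem:open}
The restriction to open goals is written out in the coinductive setting of~\cite{ci}, where the corresponding word is ``hidden'', but not in the inductive one. If (A1) were required for sets $H$ containing closed goals, then $\{g\}\vdash g$ would make every closed goal provable, and all the theorems would be trivial. Otherwise the restriction is needed in the theorems too. A closed goal has no derivatives, so splitting it would dispose of it whether or not it is provable.
\end{remark}

In Sections~\ref{sec:bounded} and~\ref{sec:ci}, $\vdash$ is any admissible relation.

\section{Entailment Preserves Bounded Validity}
\label{sec:bounded}

\begin{definition}
The \textbf{size} $|\theta|$ of an experiment for $e$ is the total number of constructor occurrences in the terms $\theta(y)$, $y\in Y(e)$. For $k\geq0$, the goal $e$ is \textbf{$k$-valid} if $\theta[e]$ is provable whenever $|\theta|\leq k$.
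\end{definition}

Thus $\B\Vdash e$ means that $e$ is $k$-valid for all $k$. A closed goal has only the empty experiment, so it is $k$-valid exactly when it is provable. An open goal has no experiment of size $0$, so it is always $0$-valid. Renaming a goal changes neither its instances nor their sizes, so it preserves $k$-validity.

\begin{lemma}
\label{lem:split}
Let $y\in Y(e)$. Then $e$ is $(k+1)$-valid iff $\Delta_y[e]$ is $k$-valid.
\end{lemma}

\begin{proof}
Let $\theta$ be an experiment for $e$, with $\theta(y)=c(u_1,\ldots,u_n)$. Replacing this binding with the bindings $y_i\mapsto u_i$ gives an experiment $\theta'$ for $\delta_{c,y}[e]$ such that
\begin{equation}
\label{eq:peel}
\theta[e]=\theta'[\delta_{c,y}[e]]\qquad\text{and}\qquad|\theta|=|\theta'|+1.
\end{equation}
Every experiment for a member of $\Delta_y[e]$ arises in this way.
\qed
\end{proof}

\begin{lemma}
\label{lem:entail}
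If $H\vdash g$ and $H$ is $k$-valid, then $g$ is $k$-valid.
\end{lemma}

\begin{proof}
Suppose first that $g$ is closed, and let $O$ be the set of open members of $H$. The closed members of $H$ are provable, so (A0) gives $O\vdash H$ and then $O\vdash g$. By (A1), $g$ is provable.

For open $g$ we use induction on $k$, for all $H$ and $g$ at once. The case $k=0$ is vacuous. Let $H$ be $(k+1)$-valid. By (A2) we have $H\cup\Delta[H]\vdash\Delta[g]$, and $H\cup\Delta[H]$ is $k$-valid by Lemma~\ref{lem:split}. Each member of $\Delta[g]$ is therefore $k$-valid, by the closed case or by the induction hypothesis. By Lemma~\ref{lem:split}, $g$ is $(k+1)$-valid.
\qed
\end{proof}

\section{Circular Induction}
\label{sec:ci}

\subsection{The Principle}

We allow renamed hypotheses from the start, because these are what the proof systems produce. It is also enough to split one variable of each goal.

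\begin{theorem}\textbf{(circular induction principle, up to renaming)}\\
\label{thm:principle}
Let $\vdash$ be admissible, $F$ a set of open goals, and $H$ a set of renamings of members of $F$. Suppose that $H\vdash\Delta[F]$, or merely that each $e\in F$ has a variable $y\in Y(e)$ with $H\vdash\Delta_y[e]$. Then $\B\Vdash F$, and $\B\Vdash g$ whenever $H\vdash g$.
\end{theorem}

\begin{proof}
The set $F$ is $0$-valid, since its members are open. Suppose that $F$ is $k$-valid. Then so is $H$. By Lemma~\ref{lem:entail}, so are the sets $\Delta_y[e]$ that $H$ entails. By Lemma~\ref{lem:split}, $F$ is $(k+1)$-valid. Hence $F$ and $H$ are $k$-valid for all $k$, and Lemma~\ref{lem:entail} gives the last claim.
\qed
\end{proof}

The case $H=F$ is \cite[Theorem~1]{ci}.

\begin{remark}
If only that case is wanted, and $\Delta$ is a fixed transformer, then equation~\eqref{eq:peel} is all one needs. Assume $F\vdash\Delta[F]$ with $F$ open. We show by induction on $|\theta|$ that $\theta[g]$ is provable whenever $F\vdash g$. For closed $g$ this is (A1). Otherwise $\theta[g]=\theta'[g']$ with $g'\in\Delta[g]$ and $|\theta'|<|\theta|$, and $F\vdash F\cup\Delta[F]\vdash g'$, so the induction hypothesis applies. Bounded validity is what accommodates renamings, under which $\vdash$ is not assumed to be invariant.
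\end{remark}

\subsection{The Proof Systems}

A state $(\F,\G)$ consists of a set of frozen hypotheses and a set of frozen goals; we omit the boxes and the fixed component $\B$. Within a run, a fresh variable is one that has not been used before. The variables $y_i$ introduced by $\delta_{c,y}$ are the \emph{children} of $y$, and \emph{descendant} refers to the transitive closure of this relation. The following are the systems of~\cite[Definitions~11 and~12]{ci}.

\begin{definition}
\label{def:systems}
Both \textbf{circular induction proof systems} have the rules
\begin{align*}
&\textsf{[Reduce]} && (\F,\G\cup\{e\})\Rightarrow(\F,\G) && \text{if }\F\vdash e,\\
&\textsf{[Derive]} && (\F,\G\cup\{e\})\Rightarrow(\F\cup\N,\G\cup\Delta[e]) && \text{if $e$ is open and }\F\not\vdash e.
\end{align*}
Let $y'$ range over the inductive variables of $\Delta[e]$, and let $y$ have the sort of $y'$.
\begin{itemize}
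\item In the \textbf{basic} system, $\N$ consists of all $e[y'/y]$ such that $y\in Y(e)$ and $y'$ is a child of $y$.
\item In the \textbf{extended} system, $\N$ also contains $e$, and all $f[y'/y]$ such that $f\in\F$, $y\in Y(f)$, and $y'$ is a descendant of $y$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:rename}
In a run of either system that starts with no hypotheses, every hypothesis is a renaming of a goal to which {\rm\textsf{[Derive]}} is applied.
\end{lemma}

\begin{proof}
Renamings compose, so it suffices to show that no substitution $[y'/y]$ in the rules identifies two variables. By freshness, the child relation is a forest in which the variables of the initial goals are roots. In a forest, replacing an element of an antichain with some of its children, or with one descendant, gives an antichain. By induction along the run, the inductive variables of each goal and each hypothesis therefore form an antichain. So a goal or hypothesis that contains $y$ does not already contain its descendant $y'$.
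\qed
\end{proof}

\begin{theorem}\textbf{(soundness of both proof systems)}\\
\label{thm:sound}
Let $\vdash$ be admissible. If $(\emptyset,G)\Rightarrow\cdots\Rightarrow(\F,\emptyset)$ in either system of Definition~\ref{def:systems}, then $\B\Vdash G$.
\end{theorem}

\begin{proof}
Let $D$ be the set of goals to which \textsf{[Derive]} is applied, and put $H=D\cup\F$. The members of $D$ are open, and $H$ consists of renamings of them by Lemma~\ref{lem:rename}. Every goal that appears in the run is eventually removed. If \textsf{[Reduce]} removes it, then it follows from a subset of $\F$. If \textsf{[Derive]} removes it, then it belongs to $D$. In both cases it follows from $H$. Hence $H\vdash\Delta[D]$ and $H\vdash G$, and Theorem~\ref{thm:principle} applies with $F=D$.
\qed
\end{proof}

This completes the proof of \cite[Theorems~1, 3 and~4]{ci}. Nothing that follows is needed for them.

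\subsection{Special Hypotheses}
\label{sec:special}

The soundness proofs in~\cite{ci} rely on \emph{special hypotheses}. With size as the measure, the corresponding principle requires no further work.

\begin{proposition}
\label{prop:special}
Let $\vdash$ be admissible and $F$ a set of open goals. Suppose that, for every $k$, the set $H$ is $k$-valid whenever $F$ is. If $H\vdash\Delta[F]$, then $\B\Vdash F\cup H$.
\end{proposition}

\begin{proof}
This is the only property of renamings used in the proof of Theorem~\ref{thm:principle}.
\qed
\end{proof}

In \cite[Definition~10]{ci} the measure is instead the maximal depth of the terms $\theta(y)$. The set $F^{\leq}$ of special hypotheses is taken maximal subject to the following condition: if $F$ holds at all experiments no deeper than $\theta$, then $F^{\leq}$ holds at $\theta$. It is then asserted in \cite[Theorem~2]{ci} that $F^{\leq}\vdash\Delta[F]$ implies $\B\Vdash F^{\leq}$. This can fail, because splitting one of several variables need not lower the depth.

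\begin{example}
Let $\B$ have the constructors $0$ and $s$ and no equations. Let $H\vdash g$ mean $g\in H$. This relation satisfies (A0), (A1), and the second freezing axiom in its original form. Take $F=\{(\forall x,y)\,s(x)=y\}$. The experiment $x,y\mapsto0$ has the least possible depth and yields the unprovable goal $s(0)=0$. The condition on $F^{\leq}$ is therefore void, and $F^{\leq}$ contains $F$ and the four members of $\Delta[F]$, all of which are open. So $F^{\leq}\vdash\Delta[F]$, although $\B\not\Vdash F$.
\end{example}

\section{Instantiation to Equational Deduction}
\label{sec:eq}

It is stated in~\cite{ci} that equational deduction satisfies the freezing axioms. However, a frozen hypothesis can have consequences that mention no frozen variable.

\begin{example} (\textit{unrestricted deduction is unsound})\\
\label{ex:unsound}
Let $\B$ have the constructors $0$ and $s$ and the equations
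\[
p(0,z)=0,\qquad p(s(x),z)=z.
\]
The natural numbers are a model, so $s(0)=0$ is not provable. Consider the goal $e\equiv(\forall y)\,s(y)=0$. Its frozen form gives $z=p(s(y),z)=p(0,z)=0$ for all $z$, and hence entails every equation. Thus (A1) fails. So does the principle, since $\{e\}\vdash\Delta[e]$. Both proof systems accept $e$: one \textsf{[Derive]} step adds the hypothesis $s(y_1)=0$, and two \textsf{[Reduce]} steps finish the run.
\end{example}

The fault is that a hypothesis about $y_1$ was used for the goal $s(0)=0$, in which $y_1$ does not occur. Forbidding such uses is enough. Let $\Sigma(Y)$ be $\Sigma$ extended with the variables $Y$ as constants.

\begin{definition}
A goal $h$ is \textbf{in scope} for $g$ if $Y(h)\subseteq Y(g)$. We write $H\scoped g$ if $\efr{g}$ holds in every $\Sigma(Y(g))$-algebra that satisfies $E$ and the frozen forms of the members of $H$ in scope for $g$.
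\end{definition}

By the completeness of equational logic, this is equational deduction from the hypotheses in scope. Provability of closed goals is unchanged, so $\B\Vdash e$ has its usual meaning: all ground constructor instances of $e$ are equational consequences of $\B$.

\begin{proposition}
The relation $\scoped$ is admissible. Hence Theorems~\ref{thm:principle} and~\ref{thm:sound} hold for it.
\end{proposition}

\begin{proof}
Reflexivity and monotonicity are clear. Axiom (A1) holds because no open goal is in scope for a closed one.

For transitivity, let $H\scoped K$ and $K\scoped g$. Let $A$ be a $\Sigma(Y(g))$-algebra satisfying $E$ and the members of $H$ in scope for $g$. If $f\in K$ is in scope for $g$, then everything in scope for $f$ is in scope for $g$, so the reduct of $A$ to $\Sigma(Y(f))$ satisfies $f$. Hence $A$ satisfies $g$.

For (A2), let $H\scoped g$ and fix $y\in Y(g)$ and a constructor $c$ of its sort. Choose $y_1,\ldots,y_n$ outside $Y(g)$, and use them for $\delta_{c,y}$ in $g$ and in all $h\in H$ in scope for $g$. For such $h$, put $h'=\delta_{c,y}[h]$ if $y\in Y(h)$, and $h'=h$ otherwise. Each $h'$ belongs to $H\cup\Delta[H]$ and is in scope for $g'=\delta_{c,y}[g]$. Let $A$ be a $\Sigma(Y(g'))$-algebra satisfying $E$ and all the $h'$. Interpreting $y$ as the value of $c(y_1,\ldots,y_n)$ gives a $\Sigma(Y(g))$-algebra that satisfies $E$ and all the $h$, and hence $g$. This says that $A$ satisfies $g'$.
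\qed
\end{proof}

\begin{example} (\textit{commutativity})\\
With addition as in Section~\ref{sec:intro}, let $F$ consist of
\[
e_1(n):\ 0+n=n,\qquad e_2(m,n):\ s(m)+n=s(m+n),\qquad e_3(m,n):\ m+n=n+m.
\]
Let $H$ contain all their renamings, and split $n$ in each goal. The $0$-derivatives of $e_1$ and $e_2$ follow from the definition of addition, and that of $e_3$ follows from $e_1(m)$. The $s$-derivatives of $e_1$ and $e_2$ follow from $e_1(n_1)$ and $e_2(m,n_1)$, respectively. For $e_3$, the hypotheses $e_3(m,n_1)$ and $e_2(n_1,m)$ give
\[
m+s(n_1)=s(m+n_1)=s(n_1+m)=s(n_1)+m.
\]
Every hypothesis used is in scope, so $\B\Vdash F$ by Theorem~\ref{thm:principle}.
\end{example}

\section{Related Work}
\label{sec:related}

\subsection{Circular Coinduction and Up-To Techniques}

The framework and the statements reproved here are those of Lucanu, Ro\c{s}u, Goriac and Caltais~\cite{ci}. The freezing axioms come from Ro\c{s}u and Lucanu's account of circular coinduction~\cite{cc}. So does the idea of carrying an entailment through derivatives by one axiom and discarding the hypotheses by the other. Special hypotheses were introduced in~\cite{special}.

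Bounded validity is modelled on Milner's stratification of bisimilarity~\cite{milner}. Parrow and Weber~\cite{pw} prove, by induction on the level, that Sangiorgi's respectful functions~\cite{sangiorgi} preserve every level of that stratification. Pous and Rot~\cite{pr} develop this view further. Lemma~\ref{lem:entail} is an argument of the same kind, with (A2) in the role of respectfulness. What we add is the observation that the constructor count is a suitable stratification for frozen goals. It ignores variable names, so the hypotheses of both proof systems need no theory of their own.

\subsection{Implicit Induction and Cyclic Proof}

Justifying mutually dependent conjectures by a well-founded measure on their ground instances is a classical idea. It underlies Reddy's term rewriting induction~\cite{reddy}, the procedure of Bronsard, Reddy and Hasker~\cite{brh}, and the abstract inference system of Wirth and Becker~\cite{wb}. In those frameworks, ordering conditions govern the use of hypotheses. Here Lemma~\ref{lem:entail} extracts the required bound from the freezing axioms.

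Cyclic proof systems~\cite{bs,cycleq} impose instead a global condition on the paths of a proof. Jones, Ong and Ramsay~\cite[Example~3.2]{cycleq} illustrate the need for it with a circular argument equating two distinct constructors, which is similar in spirit to Example~\ref{ex:unsound}.

\section{Conclusion}
\label{sec:concl}

For admissible entailment relations, the soundness of circular induction rests on two facts. Splitting a variable shifts bounded validity by one, and entailment preserves bounded validity. These give the principle up to renaming, and both proof systems are instances of that principle. Equational deduction is admissible once hypotheses are restricted to those in scope.

We have not analysed the \textsf{CIRC} implementation described in~\cite{ci}, which compares normal forms and stores hypotheses by means of subsorts. Our theorems and counterexamples concern the calculus, and make no claim about that tool.

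\end{document}
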